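\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\Id}{\mathrm{Id}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]
\newtheorem{rem}{Remark}

\title{\textbf{A Short Convergence Proof for Slice-Volume Maximization\\ using Explicit Sum-of-Squares Certificates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Miller, Meroni, Tacchi, and Velasco bound the largest volume of a hyperplane slice of a compact basic semialgebraic set by a hierarchy of sum-of-squares programs. Their main theorem states that these bounds converge to the true value. This paper gives a short, self-contained proof of that theorem. A nearly optimal auxiliary polynomial is written in closed form as $(1+q/M)^M$, where $q$ is a sum of the constraints weighted by squares. Two of the three required certificates can be read off from this formula, and the third is a Bernstein expansion on a box. The proof uses neither the Stone--Weierstrass theorem, nor Putinar's Positivstellensatz, nor duality. Exactness and strong duality of the underlying linear programs follow in a few lines.
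\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $L\subset\R^n$ be a compact subset of the ball of radius $R>0$ about the origin. We are concerned with its largest hyperplane section.

\begin{prob}
\label{prob:slice}
Determine the maximal slice-volume
\begin{equation}
P^*=\sup_{\theta\in S^{n-1},\ t\in[-R,R]}\ \Vol_{n-1}\{x\in L\mid \theta\cdot x=t\}.
\end{equation}
\end{prob}

Volumes of sections are a central subject of geometric tomography \cite{gardner}. For polytopes, Problem \ref{prob:slice} is solved in \cite{bdm} by classifying the combinatorial types of slices. For Basic Semialgebraic (BSA) sets, Miller, Meroni, Tacchi, and Velasco \cite{mmtv} recast it as an infinite-dimensional Linear Program (LP), which they truncate to Sum-of-Squares (SOS) programs of increasing degree. These programs search for a polynomial $w$ that lies above an indicator function and has a small integral along every hyperplane. The main theorem \cite[Theorem 4.2]{mmtv} states that their values decrease to $P^*$.

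The proof in \cite{mmtv} has three stages. The indicator is approximated almost uniformly by continuous functions, these are approximated by polynomials through the Stone--Weierstrass theorem, and Putinar's Positivstellensatz \cite{putinar} is applied on three different sets. The first stage needs an additional argument, because almost uniform convergence does not control a supremum over hyperplanes (Example \ref{exmp:bump}).

A second route goes through moments, and descends from the volume hierarchy of \cite{hls}. The work in \cite{jal} maximizes the measure of a parameter-dependent semialgebraic set and proves convergence of the moment relaxations. The dual programs are studied in \cite{jl}, and a general convergence theorem is given in \cite{tacchi}. To reach the SOS values, this route uses weak-$*$ compactness, a representation theorem for moment sequences, and conic duality.

Both routes obtain $w$ from general existence theorems. We write it down instead. If $g_i\ge0$ are the suitably scaled constraints, we take
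\begin{equation}
\label{eq:formula}
w=\Bigl(1+\frac qM\Bigr)^{M},\qquad q=\sum_i g_i(1-g_i)^{2N},\qquad M\text{ even}.
\end{equation}
Then $w$ is a square, and the binomial theorem certifies that $w\ge1$ where the constraints hold. For large $M$ we have $w\le e^q$ on the relevant compact set, and $e^q$ decreases to the indicator as $N$ grows. Table \ref{tab:compare} compares the steps with those of \cite{mmtv}.

\begin{table}[h]
\centering
\caption{Tools used at each step of the convergence proof}
\label{tab:compare}
\begin{tabular}{l|l|l}
Step & In \cite{mmtv} & Here\\ \hline
Control of all slices at once & Almost uniform convergence & Monotone limit, compactness\\
Passage to a polynomial & Stone--Weierstrass & $1+s\le e^s$\\
Certificate for $w\ge0$ & Putinar & $w$ is a square\\
Certificate for $w\ge1$ & Putinar & Binomial theorem\\
Certificate for the integral bound & Putinar & Bernstein expansion (proved below)
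\end{tabular}
\end{table}

The ingredients have earlier sources. The terms $g_i(1-g_i)^{2N}$ come from Schweighofer's elementary proof of Putinar's theorem \cite{schweighofer}, simplified by Averkov \cite[Lemmas 7 and 8]{averkov}. Those proofs subtract such terms from a given polynomial to make it positive on an enclosing polytope, and we borrow the enclosing polytope as well. The expansion on a box is classical \cite{bernstein,hs}. Step functions are approximated by high powers in Kuhn's proof of the Weierstrass theorem \cite{kuhn}, and our compactness step is the argument of Dini's theorem. What we have not found elsewhere is the exponentiation \eqref{eq:formula}, which makes Schweighofer's terms supply the approximation and its certificate together.

This paper contributes:
\begin{itemize}
\item A proof of \cite[Theorem 4.2]{mmtv} in full generality, quoting nothing beyond dominated convergence and compactness.
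\item Short proofs that the LP is exact and has no duality gap \cite[Theorems 3.2 and 3.5]{mmtv}.
\item A convergence proof for the ordinary volume hierarchy that needs no Positivstellensatz of any kind.
\end{itemize}

Section \ref{sec:prelim} fixes notation. Section \ref{sec:lp} proves the one analytic lemma and applies it to the LPs. Section \ref{sec:sos} proves the main theorem from Lemmas \ref{lem:lower}, \ref{lem:exp}, and \ref{lem:box}. Section \ref{sec:ext} treats ordinary volumes, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

We mostly keep the notation of \cite{mmtv}. The closed ball of radius $R$ about $0\in\R^n$ is $B^n_R$, the integers from $a$ to $b$ are $a..b$, and the $0/1$ indicator of a set $A$ is $I_A$. We write $C(X)$ for the continuous functions on $X$ and $\mathcal M_+(X)$ for the finite nonnegative Borel measures on $X$.

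\subsection{Weighted Sums of Squares}

Let $\K=\{x\mid g_i(x)\ge0,\ h_j(x)=0\}$ be a BSA set, described by finitely many polynomials. Its weighted SOS cone $\Sigma[\K]$ consists of the polynomials
\begin{equation}
\label{eq:wsos}
\sigma_0+\sum_i\sigma_ig_i+\sum_j\phi_jh_j,
\end{equation}
where the $\sigma_i$ are sums of squares and the $\phi_j$ are arbitrary polynomials. The subcone $\Sigma[\K]_{\le2k}$ requires each term in \eqref{eq:wsos} to have degree at most $2k$. These subcones increase with $k$, and their union is $\Sigma[\K]$. Every element of $\Sigma[\K]$ is nonnegative on $\K$. The cone contains all squares, and it is closed under addition and under multiplication by squares.

\section{Slice-Volume}
\label{sec:lp}

The only hypothesis in this section is that of Problem \ref{prob:slice}:
\begin{itemize}
\item[A1] The set $L$ is compact, and $L\subseteq B_R^n$ with $0<R<\infty$.
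\end{itemize}

\subsection{Slice-Volume Variables and Supports}

Points of the hyperplane $\theta\cdot x=t$ are written as $\theta t+Zy$, where $Z\in\R^{n\times(n-1)}$ completes $\theta$ to an orthogonal matrix $U=[\theta,Z]$. Abbreviate $z=(\theta,t,Z)\in\R^d$ with $d=n^2+1$, and $B=B_R^{n-1}$. The support sets of \cite{mmtv} are
\begin{subequations}
\label{eq:supports}
\begin{align}
\Omega_Z&=\{z\mid U^TU-\Id=0,\ R^2-t^2\ge0\},\\
\Psi&=\{(z,y)\mid z\in\Omega_Z,\ R^2-\|y\|_2^2\ge0\}=\Omega_Z\times B,\\
\Psi_L&=\{(z,y)\in\Psi\mid\theta t+Zy\in L\}.
\end{align}
\end{subequations}
We also use the box
\begin{equation}
D=\{z\in\R^d\mid |t|\le R,\ \forall i,j:\ |U_{ij}|\le1\}\supseteq\Omega_Z .
\end{equation}

Integration over $y$ is denoted by $\Lambda_Rw(z)=\int_Bw(z,y)\,dy$. This operator preserves inequalities, continuity, and polynomiality. Let $V=\Lambda_RI_{\Psi_L}$.

For $z\in\Omega_Z$, the map $y\mapsto\theta t+Zy$ is an isometry from $\R^{n-1}$ onto the hyperplane, and $\|y\|_2\le\|\theta t+Zy\|_2$. By A1 the preimage of $L$ lies in $B$, so $V(z)$ is the volume of the slice at $(\theta,t)$. For $z\notin\Omega_Z$ we have $V(z)=0$. Since every unit vector $\theta$ has a completion $Z$,
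\begin{equation}
\label{eq:supV}
P^*=\sup_{\Omega_Z}V=\sup_DV .
\end{equation}

\subsection{Slice-Volume Function Program}

The LP of \cite{mmtv} over continuous functions is
\begin{equation}
\label{eq:lp}
p^*=\inf_{\gamma\in\R,\ w\in C(\Psi)}\bigl\{\gamma\ \big|\ \gamma\ge\Lambda_Rw\text{ on }\Omega_Z,\quad w\ge1\text{ on }\Psi_L,\quad w\ge0\text{ on }\Psi\bigr\}.
\end{equation}

\begin{lem}
\label{lem:lower}
Every feasible pair $(\gamma,w)$ of \eqref{eq:lp} has $\gamma\ge P^*$.
\end{lem}
\begin{proof}
We have $w\ge I_{\Psi_L}$ on $\Psi$, so $\gamma\ge\Lambda_Rw\ge V$ on $\Omega_Z$. Apply \eqref{eq:supV}.
\end{proof}

The next lemma bounds all slices at once.

\begin{lem}
\label{lem:exp}
Let $g_1,\dots,g_r:D\times B\to(-\infty,1]$ be continuous functions such that $\Psi_L$ is the set where they are all nonnegative. Put
\begin{equation}
\label{eq:q}
q_N=\sum_{i=1}^rg_i(1-g_i)^{2N},\qquad N\ge1 .
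\end{equation}
For every $\gamma>P^*$ there is an $N$ such that $\Lambda_Re^{q_N}<\gamma$ on all of $D$.
\end{lem}
\begin{proof}
For fixed $s\le1$, the sequence $s(1-s)^{2N}$ is nonincreasing in $N$. Its limit is $0$ if $0\le s\le1$, and $-\infty$ if $s<0$. Hence $e^{q_N}$ decreases pointwise to $I_{\Psi_L}$ on $D\times B$. By dominated convergence, the continuous functions $\Lambda_Re^{q_N}$ decrease pointwise to $V$, and $V<\gamma$ by \eqref{eq:supV}. The relatively open sets $\{z\in D\mid\Lambda_Re^{q_N}(z)<\gamma\}$ therefore increase with $N$ and cover $D$. Since $D$ is compact, one of them equals $D$.
\end{proof}

\begin{thm}[Theorem 3.2 of \cite{mmtv}]
\label{thm:lp}
Under A1, $p^*=P^*$.
\end{thm}
\begin{proof}
Let $\gamma>P^*$. As $\Psi_L$ is closed, Lemma \ref{lem:exp} applies to the single function $g_1=-\min(1,\operatorname{dist}(\cdot,\Psi_L))$, read as $-1$ if $\Psi_L$ is empty. The resulting $w=e^{q_N}$ is continuous, positive, and equal to $1$ on $\Psi_L$, so $(\gamma,w)$ is feasible. Thus $p^*\le P^*$, and Lemma \ref{lem:lower} gives the reverse inequality.
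\end{proof}

\begin{exmp}
\label{exmp:bump}
The proof of this theorem in \cite{mmtv} takes continuous $w^k\ge I_{\Psi_L}$ that converge to $I_{\Psi_L}$ in $L^1(\Psi)$ and almost uniformly. These properties alone do not give $\max_{\Omega_Z}\Lambda_Rw^k\to P^*$. Fix $z_0\in\Omega_Z$ and add $\max(0,1-k\|z-z_0\|_2)$ to $w^k$. All of the stated properties persist, but now $\Lambda_Rw^k(z_0)\ge\Vol_{n-1}(B)$ for every $k$. This exceeds $P^*$ when $L=B^n_{R/2}$ and $n\ge2$. Lemma \ref{lem:exp} avoids the problem because its convergence is monotone and holds at every point.
\end{exmp}

\subsection{Slice-Volume Measure Program}

Let $\lambda_B$ be the Lebesgue measure on $B$. The dual of \eqref{eq:lp} has variables $\mu_0\in\mathcal M_+(\Omega_Z)$, $\mu\in\mathcal M_+(\Psi_L)$, and $\hat\mu\in\mathcal M_+(\Psi)$, and reads
\begin{equation}
\label{eq:meas}
m^*=\sup\bigl\{\mu(\Psi_L)\ \big|\ \mu+\hat\mu=\mu_0\otimes\lambda_B,\quad\mu_0(\Omega_Z)=1\bigr\}.
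\end{equation}
The main theorem does not need this program, but strong duality now follows directly.

\begin{cor}[Theorem 3.5 of \cite{mmtv}]
Under A1, $m^*=p^*=P^*$.
\end{cor}
\begin{proof}
For $z\in\Omega_Z$, let $\mu_0$ be the Dirac measure $\delta_z$, and let $\mu$ and $\hat\mu$ be the restrictions of $\delta_z\otimes\lambda_B$ to $\Psi_L$ and to its complement. The objective is $V(z)$, so $m^*\ge P^*$. Any feasible points of \eqref{eq:lp} and \eqref{eq:meas} satisfy
\[
\mu(\Psi_L)\le\int w\,d(\mu+\hat\mu)=\int\Lambda_Rw\,d\mu_0\le\gamma .
\]
Hence $P^*\le m^*\le p^*$, and Theorem \ref{thm:lp} closes the chain.
\end{proof}

\section{Slice-Volume Semidefinite Programs}
\label{sec:sos}

\subsection{Slice-Volume SOS Program}

We now give $L$ a polynomial description:
\begin{itemize}
\item[A2] $L=\{x\mid\forall j:\ f_j(x)\ge0\}$ for finitely many polynomials $f_j$.
\end{itemize}
In \cite{mmtv}, one of the $f_j$ must be $R^2-\|x\|_2^2$. We allow this but do not require it. The set $\Psi_L$ is described by the constraints of $\Psi$ in \eqref{eq:supports}, together with $f_j(\theta t+Zy)\ge0$.

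\begin{prob}
The slice-volume SOS program of order $k$ is
\begin{subequations}
\label{eq:sos}
\begin{align}
p_k^*=\ &\inf\ \gamma\qquad\text{over }\gamma\in\R,\ w\in\R[z,y]_{\le2k}\text{ such that}\\
&\gamma-\Lambda_Rw\in\Sigma[\Omega_Z]_{\le2k},\\
&w-1\in\Sigma[\Psi_L]_{\le2k},\\
&w\in\Sigma[\Psi]_{\le2k}.
\end{align}
\end{subequations}
\end{prob}

\begin{thm}[Theorem 4.2 of \cite{mmtv}]
\label{thm:main}
Under A1 and A2, we have $p_k^*\ge p_{k+1}^*\ge P^*$ for every $k$, and $\lim_{k\to\infty}p_k^*=P^*$.
\end{thm}

The proof needs one algebraic lemma, which does not involve $L$.

\subsection{Positivity on the Box}

\begin{lem}
\label{lem:box}
Every polynomial $p$ that is strictly positive on $D$ belongs to $\Sigma[\Omega_Z]$.
\end{lem}
\begin{proof}
The description of $\Omega_Z$ has only one inequality, so $\Sigma[\Omega_Z]$ is closed under products. Let $s$ be $t/R$ or an entry of $U$. The cone contains $1-s^2$: this is clear for $t/R$, while
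\[
1-U_{ij}^2=\sum_{l\ne i}U_{lj}^2-(U^TU-\Id)_{jj}.
\]
It therefore contains $2(1\pm s)=(1\pm s)^2+(1-s^2)$. Take the $d$ functions $(1+s)/2$ as coordinates $u_1,\dots,u_d$. Then $D$ becomes $[0,1]^d$, and every product of factors $u_j$ and $1-u_j$ lies in $\Sigma[\Omega_Z]$.

It remains to write $p=\sum_\alpha p_\alpha u^\alpha$ as a positive combination of such products, which is Bernstein's expansion \cite{bernstein,hs}. For integers $0\le a\le K$ and a scalar variable $v$, the binomial theorem gives
\[
v^a=v^a\bigl(v+(1-v)\bigr)^{K-a}=\sum_{b=0}^K\Bigl(\prod_{l=0}^{a-1}\frac{b-l}{K-l}\Bigr)\binom Kb v^b(1-v)^{K-b}.
\]
Applying this in each coordinate, with $K\ge\deg p$, yields
\[
p=\sum_{\beta\in(0..K)^d}c_\beta\prod_{j=1}^d\binom K{\beta_j}u_j^{\beta_j}(1-u_j)^{K-\beta_j},
\qquad
c_\beta=\sum_\alpha p_\alpha\prod_{j=1}^d\prod_{l=0}^{\alpha_j-1}\frac{\beta_j-l}{K-l}.
\]
Each fraction differs from $\beta_j/K\in[0,1]$ by at most $l/(K-l)$. Hence $c_\beta-p(\beta/K)\to0$ uniformly in $\beta$ as $K\to\infty$. Since $p$ has a positive minimum on $[0,1]^d$, all $c_\beta$ are positive for large $K$.
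\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The feasible sets of \eqref{eq:sos} increase with $k$ and are contained in that of \eqref{eq:lp}. Lemma \ref{lem:lower} thus gives $p_k^*\ge p_{k+1}^*\ge P^*$.

Fix $\gamma>P^*$. Let $g_1,\dots,g_r$ list the inequality constraints of $\Psi_L$, together with the entries of $U^TU-\Id$ and their negatives. Divide them by a positive constant so that $g_i\le1$ on $D\times B$. Lemma \ref{lem:exp} provides a polynomial $q=q_N$ with $\Lambda_Re^q<\gamma$ on $D$. Each $g_i$ lies in $\Sigma[\Psi_L]$, so $q\in\Sigma[\Psi_L]$ by \eqref{eq:q}.

Choose an even integer $M>\max_{D\times B}|q|$, and set
\[
w=(1+q/M)^M .
\]
We check the three constraints.
\begin{enumerate}
\item The polynomial $w$ is a square, so $w\in\Sigma[\Psi]$.
\item We have $w-1=\sum_{j=1}^M\binom MjM^{-j}q^j$. Each $q^j$ is a square or a square times $q$, so $w-1\in\Sigma[\Psi_L]$.
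\item On $D\times B$ we have $0\le1+q/M\le e^{q/M}$, and hence $w\le e^q$. The polynomial $\gamma-\Lambda_Rw$ is therefore strictly positive on $D$, and it lies in $\Sigma[\Omega_Z]$ by Lemma \ref{lem:box}.
\end{enumerate}
These certificates have finite degree, so $(\gamma,w)$ is feasible for \eqref{eq:sos} for all large $k$. Thus $\lim_kp_k^*\le\gamma$ for every $\gamma>P^*$. \qed

\begin{rem}
The theorem does not depend on how the constraints of $\Omega_Z$ are written. Redundant constraints only enlarge the cones. An equation may be entered as two opposite inequalities, since $4\phi=(\phi+1)^2-(\phi-1)^2$. The interval may be entered as $R\pm t\ge0$, since $2R(R^2-t^2)=(R-t)^2(R+t)+(R+t)^2(R-t)$. If orthogonality is entered as $UU^T=\Id$, use rows in place of columns in Lemma \ref{lem:box}.
\end{rem}

\section{Extensions}
\label{sec:ext}

The ordinary volume problem has no parameter $z$, so the covering argument and Lemma \ref{lem:box} both drop out. What remains proves convergence of the SOS volume bounds of \cite{hls} for any description of $L$, with or without a ball constraint.

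\begin{prop}
Let $L=\{x\mid\forall i:\ g_i(x)\ge0\}$ be a BSA set contained in a compact set $X\subset\R^n$. For every $\gamma>\Vol_n(L)$ there is a square polynomial $w$ with $w-1\in\Sigma[L]$ and $\int_Xw\,dx<\gamma$.
\end{prop}
\begin{proof}
Scale so that $g_i\le1$ on $X$, and define $q_N\in\Sigma[L]$ by \eqref{eq:q}. As in Lemma \ref{lem:exp}, $e^{q_N}$ decreases to $I_L$ on $X$, so $\int_Xe^{q_N}dx<\gamma$ for some $N$. Take $w=(1+q_N/M)^M$ with $M>\max_X|q_N|$ even. Then $w$ is a square, $w\le e^{q_N}$ on $X$, and $w-1\in\Sigma[L]$ by the binomial theorem.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The slice-volume hierarchy converges because the polynomials \eqref{eq:formula} are feasible and nearly optimal. Checking this takes one monotone limit, one compactness argument, and two binomial expansions. No regularity of $L$ or of its slices is needed.

The construction does not aim at small degree, since $M$ generally grows exponentially with $N$. We claim no convergence rate; rates for ordinary volumes are proved in \cite{kh,stl}. We have also not treated the Stokes-constrained programs of \cite[Section 6]{mmtv}. It would be interesting to find closed-form certificates that explain their faster numerical convergence.

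\begin{thebibliography}{99}

\bibitem{gardner}
R. J. Gardner, \emph{Geometric Tomography}, 2nd ed. Cambridge University Press, 2006.

\bibitem{bdm}
M.-C. Brandenburg, J. A. De Loera, and C. Meroni, ``The best ways to slice a polytope,'' arXiv:2304.14239, 2023.

\bibitem{mmtv}
J. Miller, C. Meroni, M. Tacchi, and M. Velasco, ``Maximizing slice-volumes of semialgebraic sets using sum-of-squares programming,'' arXiv:2403.04438, March 2024.

\bibitem{putinar}
M. Putinar, ``Positive polynomials on compact semi-algebraic sets,'' \emph{Indiana Univ. Math. J.}, vol. 42, no. 3, pp. 969--984, 1993.

\bibitem{hls}
D. Henrion, J. B. Lasserre, and C. Savorgnan, ``Approximate volume and integration for basic semialgebraic sets,'' \emph{SIAM Review}, vol. 51, no. 4, pp. 722--743, 2009.

\bibitem{jal}
A. M. Jasour, N. S. Aybat, and C. M. Lagoa, ``Semidefinite programming for chance constrained optimization over semialgebraic sets,'' \emph{SIAM J. Optim.}, vol. 25, no. 3, pp. 1411--1440, 2015.

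\bibitem{jl}
A. Jasour and C. Lagoa, ``Convex constrained semialgebraic volume optimization: Application in systems and control,'' arXiv:1701.08910, 2017.

\bibitem{tacchi}
M. Tacchi, ``Convergence of Lasserre's hierarchy: the general case,'' \emph{Optim. Lett.}, vol. 16, pp. 1015--1033, 2022.

\bibitem{schweighofer}
M. Schweighofer, ``Optimization of polynomials on compact semialgebraic sets,'' \emph{SIAM J. Optim.}, vol. 15, no. 3, pp. 805--825, 2005.

\bibitem{averkov}
G. Averkov, ``Constructive proofs of some Positivstellens\"atze for compact semialgebraic subsets of $\R^d$,'' arXiv:1201.4066, 2012.

\bibitem{bernstein}
S. Bernstein, ``Sur la repr\'esentation des polyn\^omes positifs,'' \emph{Comm. Soc. Math. Kharkov}, ser. 2, vol. 14, pp. 227--228, 1915.

\bibitem{hs}
T. H. Hildebrandt and I. J. Schoenberg, ``On linear functional operations and the moment problem for a finite interval in one or several dimensions,'' \emph{Ann. of Math.}, vol. 34, pp. 317--328, 1933.

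\bibitem{kuhn}
H. Kuhn, ``Ein elementarer Beweis des Weierstra{\ss}schen Approximationssatzes,'' \emph{Arch. Math.}, vol. 15, pp. 316--317, 1964.

\bibitem{kh}
M. Korda and D. Henrion, ``Convergence rates of moment-sum-of-squares hierarchies for volume approximation of semialgebraic sets,'' arXiv:1612.04146, 2016.

\bibitem{stl}
C. Schlosser, M. Tacchi, and A. Lazarev, ``Convergence rates for the moment-SoS hierarchy,'' arXiv:2402.00436, 2024.

\end{thebibliography}

\end{document}
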